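\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}

\newcommand{\UH}{\mathsf{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\rr}{\bm{r}}
\newcommand{\ff}{\bm{f}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\Pz}{\bm{\Pi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Spectral Method for Phase Retrieval: Finite-Size Optimality and the Exact Weak Threshold}
\author{Claude}
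\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a signal $\bm{x}_\star\in\C^n$ from the magnitudes $\bm{y}=|\bm{Ax}_\star|$, where $\bm{A}$ is a Haar distributed $m\times n$ matrix with orthonormal columns. Ma, Dudeja, Xu, Maleki and Wang used expectation propagation (EP) to predict that the spectral method has weak threshold $\delta=m/n=2$ and that its best processing function is $\T_\star(y)=1-1/(\delta y^2)$. The existing proof treats a fixed bounded processing function at a fixed $\delta$, and gives no rate. We prove a finite-size comparison between eigenvectors and EP fixed points driven by white noise, and complement it with an exact second moment calculation. This leads to two results.
\begin{itemize}
\item The function $\T_\star$ attains the predicted squared cosine similarity up to an error of order $\sqrt{\log n/(|m-2n|+n^{2/3}\log^{1/3}n)}$. Up to the same error, no eigenvector does better, under any weights computed from $\bm{y}$. In particular, the prediction and the optimality of $\T_\star$ hold to leading order as soon as $m-2n\gg n^{2/3}\log^{1/3}n$.
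\item The weak threshold is exact to one measurement. For $m\le 2n-1$, every estimator has squared cosine similarity $O((\log n/n)^{1/4})$, whereas $2n$ measurements determine the signal.
\end{itemize}
\end{abstract}

\section{Introduction}

In phase retrieval, one observes
\begin{equation}
y_i=|(\bm{Ax}_\star)_i|,\qquad i=1,\ldots,m,
\end{equation}
for a known matrix $\bm{A}\in\C^{m\times n}$, and wishes to estimate $\bm{x}_\star\in\C^n$ up to a global phase. Many nonconvex algorithms for this task are started from a spectral estimate \cite{NJS,CLS,WGE}, that is, from the leading eigenvector $\hat{\bm{x}}$ of
\begin{equation}\label{eq:D}
\bm{D}=\bm{A}^\UH\bm{TA},\qquad \bm{T}=\mathrm{diag}\{T_1,\ldots,T_m\}.
\end{equation}
The usual choice of weights is $T_i=\T(y_i)$ for a processing function $\T$. An estimate is judged by its squared cosine similarity
\[
P^2(\hat{\bm{x}},\bm{x}_\star)=\frac{|\bm{x}_\star^\UH\hat{\bm{x}}|^2}{\|\bm{x}_\star\|^2\|\hat{\bm{x}}\|^2}.
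\]

For i.i.d.\ Gaussian $\bm{A}$, Lu and Li \cite{LL} found the limit of $P^2$ as $m,n\to\infty$ with $\delta=m/n$ fixed. Mondelli and Montanari \cite{MM} determined the \emph{weak threshold}, the smallest ratio above which this limit can be made positive. Luo, Alghamdi and Lu \cite{LAL} maximized the limit over $\T$.

Sensing matrices in imaging often have orthonormal columns. This led Ma, Dudeja, Xu, Maleki and Wang \cite{MDXMW} to study Haar distributed $\bm{A}$. From an expectation propagation (EP) algorithm \cite{Minka} they derived a conjectural formula for the limit of $P^2$. Assuming that formula, their Theorem~1 states that the weak threshold is $\delta_{\rm weak}=2$, and that
\begin{equation}
\T_\star(y)=1-\frac{1}{\delta y^2}
\end{equation}
achieves the largest possible limit $\rho_\star^2(\delta)$. Dudeja, Bakhshizadeh, Ma and Maleki \cite{DBMM} proved the formula, away from the transition point, for each fixed bounded Lipschitz $\T$ whose output has a density. Since $\T_\star$ is unbounded, they approached $\rho_\star^2(\delta)$ through regularized functions. Later asymptotic results cover orthogonally invariant designs \cite{ZJVM} and multi-index models \cite{KMP}.

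For general estimators, Dudeja, Ma and Maleki \cite{DMM} ruled out weak recovery for fixed $\delta<2$ in the presence of Gaussian noise of any fixed positive variance. Maillard \emph{et al.}\ \cite{MLKZ} pointed out, on the basis of a replica formula, that the noiseless Haar model passes from no recovery to full recovery at $\delta=2$. It is also known that $2n$ generic measurements determine almost every signal \cite{BCE,HRWX}, and that $2n-1$ do not \cite{HRWX,Xu}. Non-uniqueness, however, does not preclude an accurate estimate.

Notice that these asymptotic analyses fix both $\T$ and $\delta$ before letting $n$ grow. They do not tell us whether weights tuned to $n$ can beat $\T_\star$, how accurate the formula is at a given size, or what happens when $m=2n+o(n)$. We address these questions for the Haar model.
\begin{itemize}
\item We prove the optimality of $\T_\star$ at finite size, with an explicit error that never exceeds $O((\log n/n)^{1/3})$. The upper bound is uniform over all weights and all eigenvectors. The lower bound is for $\T_\star$ without regularization.
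\item We prove that no estimator achieves weak recovery from $2n-1$ noiseless measurements.
\end{itemize}

Our main tool is a rigorous form of the EP heuristic of \cite{MDXMW}: any behavior of an eigenvector is at most polynomially more likely than the same behavior of an EP fixed point driven by white noise. The proof begins with a Kac--Rice calculation. Such calculations have been used for the critical points of generalized linear models \cite{MBB} and for eigenvectors of Gaussian ensembles \cite{FSS}. The step that makes our bound independent of the weights is to identify the Kac--Rice integrand with the Jacobian of an algebraic map.

\textit{Notations:} We write $\av{\bm{b}}=\frac1m\sum_i b_i$, and functions inside $\av{\cdot}$ act entrywise. The entrywise product is $\circ$, and $\ominus$ denotes an orthogonal complement within a subspace. For a subspace $W$ with orthogonal projector $\bm{P}_W$, $\bm{M}_W$ is the compression $\bm{P}_W\bm{M}|_W$. Throughout,
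\[
\delta=m/n,\qquad \kappa=1-1/\delta,\qquad \eta=\sqrt{\log m/m}.
\]
A statement holds \emph{with very high probability} (w.v.h.p.) if, for each $K>0$, it has probability at least $1-n^{-K}$ for large $n$. The constants $C,c>0$ in such a statement, and those implied by $O(\cdot)$ and $\asymp$, may depend on $K$ and on an upper bound $\Delta$ for $\delta$. They never depend on the weights.

\section{Optimal Design at Finite Size}

\subsection{Assumptions}

\begin{assumption}\label{as:A}
The matrix $\bm{A}$ is uniformly distributed on $\{\bm{A}\in\C^{m\times n}:\bm{A}^\UH\bm{A}=\bm{I}\}$, where $m>n$. The signal is independent of $\bm{A}$ and $\|\bm{x}_\star\|=\sqrt n$.
\end{assumption}

\begin{assumption}\label{as:T}
The weights $(T_1,\ldots,T_m)\in\R^m$ are a measurable function of the vector $\bm{y}$.
\end{assumption}

We call this function a \emph{weighting rule}. It may depend on $m$ and $n$, and it need not be bounded, continuous or separable. For instance, it may use the ranks of the measurements, as in \cite{WGE}.

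For a simple eigenvalue $\lambda$ of $\bm{D}$, let $P^2(\lambda)$ be the squared cosine similarity of its eigenvector. For a multiple eigenvalue, let $P^2(\lambda)$ be the mean of this quantity over a uniformly random unit vector in the eigenspace.

\subsection{Finite-size analysis}

Let $\mathsf{w}$ be exponentially distributed with mean one, and define
\begin{equation}\label{eq:psi}
\psi(s)=\frac{\E[\mathsf{w}^2/(1+s\mathsf{w})]}{\E[\mathsf{w}/(1+s\mathsf{w})]},\qquad s\ge0.
\end{equation}
This function decreases from $2$ to $1$ and has a continuous negative derivative (see Lemma~\ref{lem:G}). Set $s_\star=0$ for $\delta\le2$. For $\delta>2$, let $s_\star$ solve $\kappa\psi(s_\star)=1$. The optimal value in \cite[Theorem~1]{MDXMW}, whose parameter is $\hat\mu_\star=1/(1+s_\star)$, can be written as
\[
\rho_\star^2(\delta)=\frac{s_\star}{s_\star+\kappa}.
\]
Our error term is
\begin{equation}
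\varepsilon_{m,n}=\sqrt{\frac{\log n}{|m-2n|+n^{2/3}\log^{1/3}n}}.
\end{equation}
The two parts of the following theorem are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Finite-size optimality of $\T_\star$]\label{thm:opt}
For each $\Delta>2$ and $K>0$ there are $C$ and $n_0$ such that the following hold under Assumption~\ref{as:A}, whenever $n\ge n_0$ and $n<m\le\Delta n$.
\begin{itemize}
\item[(i)] For every weighting rule, with probability at least $1-n^{-K}$, all eigenvalues $\lambda$ of $\bm{D}$ satisfy
\[
P^2(\lambda)\le\rho_\star^2(\delta)+C\varepsilon_{m,n}.
\]
\item[(ii)] For $T_i=\T_\star(y_i)$, with probability at least $1-n^{-K}$, the largest eigenvalue of $\bm{D}$ is simple and its eigenvector satisfies
\[
\big|P^2(\hat{\bm{x}},\bm{x}_\star)-\rho_\star^2(\delta)\big|\le C\varepsilon_{m,n}.
\]
\end{itemize}
\end{theorem}

Since $\psi(s)=2-2s+O(s^2)$, we have $\rho_\star^2(\delta)=\delta-2+O((\delta-2)^2)$ as $\delta\downarrow2$. Theorem~\ref{thm:opt} thus describes the onset of the transition.

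\begin{corollary}
Suppose that $n^{2/3}\log^{1/3}n\ll m-2n\ll n$. Then, w.v.h.p., $\T_\star$ achieves $P^2=(1+o(1))(m-2n)/n$, and any weighting rule has $\max_\lambda P^2(\lambda)\le(1+o(1))(m-2n)/n$. If instead $m\le2n+O(n^{2/3}\log^{1/3}n)$, any weighting rule has $\max_\lambda P^2(\lambda)=O((\log n/n)^{1/3})$ w.v.h.p.
\end{corollary}

\subsection{Discussions}

In \cite{MDXMW,DBMM}, the supremum over $\T$ is taken after the limit in $n$. In Theorem~\ref{thm:opt}, the rule may be chosen for the given $m$ and $n$. This is a real difference, because such a rule can spread its weights over arbitrarily many scales, in which case $\bm{D}$ has no useful limiting spectrum. Part (i) also shows that nothing is gained from the smallest eigenvalue or from an interior one, even if an oracle selects it.

For fixed $\delta\ne2$, the error is $O(\sqrt{\log n/n})$. Near $\delta=2$, the exponent $1/3$ agrees with the known critical window and critical eigenvector overlap of spiked Gaussian ensembles \cite{BW}. We therefore expect $\varepsilon_{m,n}$ to be sharp up to logarithmic factors for $m\ge2n$, but we do not prove a lower bound on the error.

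\section{The Exact Weak Threshold}

We now allow arbitrary estimators, meaning nonzero measurable functions $\hat{\bm{x}}(\bm{A},\bm{y})$. The statement $\delta_{\rm weak}=2$ leaves a gap of $o(n)$ measurements, and suggests two questions:
\begin{itemize}
\item[(Q.1)] What is the least $m$ for which weak recovery is possible?
\item[(Q.2)] How large can the cosine similarity be below that value?
\end{itemize}
Theorem~\ref{thm:weak}, proved in Appendix~\ref{app:weak}, settles the first and gives a bound for the second.

\begin{theorem}[Exact weak threshold]\label{thm:weak}
Under Assumption~\ref{as:A}, let $\bm{x}_\star$ be uniformly distributed on the sphere.
\begin{itemize}
\item[(i)] For each $K>0$ there are $C$ and $n_0$ such that, if $n\ge n_0$ and $n<m\le2n-1$, every estimator satisfies
\[
P^2(\hat{\bm{x}},\bm{x}_\star)\le C\sqrt{\frac{\log n}{2n-m+\sqrt{n\log n}}}
\]
with probability at least $1-n^{-K}$.
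\item[(ii)] If $m\ge2n$, then $(\bm{A},\bm{y})$ almost surely determines $\bm{x}_\star$ up to a global phase.
\end{itemize}
\end{theorem}

Part (ii) is known \cite{BCE,HRWX} and is included for comparison. Together with part (i), it shows that the best achievable $P^2$ jumps from $O((\log n/n)^{1/4})$ to $1$ between $m=2n-1$ and $m=2n$. No efficient algorithm is claimed in (ii). Indeed, Theorem~\ref{thm:opt} shows that every spectral method still fails at $m=2n$.

\section{EP Fixed Points Driven by White Noise}

This section presents the results behind Theorem~\ref{thm:opt}. Define
\[
\z=\bm{Ax}_\star/\sqrt n,\qquad w_i=m|z_i|^2=\delta y_i^2,\qquad \Pz=\bm{I}-\z\z^\UH.
\]
Note that $\|\z\|=1$ and $\av{w}=1$. Given $\z$, the weights are fixed, and the range $W$ of $\bm{A}$ is uniform among the $n$-dimensional subspaces containing $\z$. The eigenvectors $\hat{\bm{x}}$ of $\bm{D}$ correspond to the eigenvectors $\uu=\bm{A}\hat{\bm{x}}$ of $\bm{T}_W$, and $P^2(\hat{\bm{x}},\bm{x}_\star)$ equals
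\[
q=q(\uu)=|\z^\UH\uu|^2/\|\uu\|^2 .
\]

\subsection{The fixed point equations}

By the proof of \cite[Lemma~2]{MDXMW}, a stationary point of the \textsf{PCA-EP} algorithm of that paper is proportional to $\uu+\xi(\bm{T}-\lambda)\uu$. Here $(\lambda,\uu)$ is an eigenpair of $\bm{T}_W$, and $\xi$ is set by the tuning parameter. State evolution predicts that this vector is a multiple of $\z$ plus white noise, and that a fraction $\kappa$ of the noise energy lies in $W$. We turn these predictions into a definition that does not involve $W$, and we allow $\xi$ to be complex.

\begin{definition}\label{def:fp}
Fix a unit vector $\z$ and a Hermitian matrix $\bm{M}$, and let $\Pz\ze\neq\bm0$. A triple $(\uu,\lambda,\xi)\in\C^m\times\R\times(\C\setminus\{0\})$ is a \emph{fixed point driven by} $\ze$ if $\ff=\uu+\xi(\bm{M}-\lambda)\uu$ satisfies
\[
\ff=\alpha\z+\ze\ \text{ for some }\alpha\in\C,\qquad
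\ff-\uu\perp\{\z,\uu\},\qquad
\left|\frac{\|\Pz\uu\|^2}{\|\Pz\ze\|^2}-\kappa\right|\le\frac4m .
\]
\end{definition}

\subsection{Connection between fixed points and eigenvectors}

Recall that $\z$ is \emph{cyclic} for $\bm{M}$ if the vectors $\bm{M}^j\z$ span the whole space. This holds for $\bm{M}=\bm{T}+\vartheta\z\z^\UH$ whenever the $T_i$ are distinct and all $z_i\ne0$. From now on, $\ze\sim\mathcal{CN}(\bm0,\bm{I}/m)$. The next theorem is proved in Appendix~\ref{app:comp}.

\begin{theorem}[Comparison]\label{thm:comp}
Let $m\ge9$ and $3\le n<m$. Let the unit vector $\z$ be cyclic for a Hermitian matrix $\bm{M}$, and let $W$ be uniform among the $n$-dimensional subspaces containing $\z$. For every semialgebraic set $S\subset\R\times[0,1]$,
\[
\PP\big(\bm{M}_W\text{ has an eigenpair with }(\lambda,q)\in S\big)\le Cm^{10}\,\PP\big(\ze\text{ drives a fixed point with }(\lambda,q)\in S\big),
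\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{Analysis of the fixed points}

It remains to study a system in which the only randomness is $\ze$. We call $\z$ \emph{typical} if it has the properties listed in Lemma~\ref{lem:typ}, which hold w.v.h.p. Set
\[
\varepsilon=\frac{\eta}{\sqrt{s_\star+\eta^{2/3}}},\qquad \bar\vartheta=\frac1{1-\rho_\star^2(\Delta)} .
\]
Since $s_\star\asymp\delta-2$ on $[2,\Delta]$, we have $\varepsilon\asymp\varepsilon_{m,n}$ when $m\ge2n-n^{2/3}\log^{1/3}n$. Also, $\eta\le C\varepsilon$.

\begin{lemma}\label{lem:upper}
Let $\z$ be typical, $\delta\in[3/2,\Delta]$, and let $\bm{M}=\bm{T}$ be any real diagonal matrix. W.v.h.p., every fixed point driven by $\ze$ has $q\le\rho_\star^2(\delta)+C\varepsilon$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\z$ be typical, $\delta\le\Delta$ and $s_\star\ge\eta^{2/3}$. Let $\bm{M}=\bm{T}+\vartheta\z\z^\UH$, where $T_i=1-1/w_i$ and $\vartheta\in[0,\bar\vartheta]$. W.v.h.p., every fixed point driven by $\ze$ with
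\begin{equation}\label{eq:weakreg}
1/\delta-2\eta\log m\le\lambda\le\bar\vartheta+1,\qquad q\ge\rho_\star^2(\delta)/2
\end{equation}
satisfies $\lambda\ge1/\delta-C\eta$ and $q\ge\rho_\star^2(\delta)-C\varepsilon$. The constants do not depend on $\vartheta$.
\end{lemma}

Lemma~\ref{lem:upper} is a finite-size counterpart of the Cauchy--Schwarz arguments in \cite{LAL,MDXMW}. Lemma~\ref{lem:lower} handles the main obstacle noted in \cite{MDXMW}, which is to tie the informative fixed point to the \emph{largest} eigenvalue. At $\vartheta=\bar\vartheta$, the leading eigenpair satisfies \eqref{eq:weakreg} for deterministic reasons. The lemma prevents it from leaving this region as $\vartheta$ decreases to zero.

\section{Conclusions}

We showed that, for Haar sensing matrices, $\T_\star$ is optimal at finite size among all weighting rules and all eigenvectors, up to an explicit error. We also showed that weak recovery by any method requires exactly $2n$ measurements. The first result rests on a comparison theorem that justifies the EP fixed point picture up to a polynomial factor in probability. The limiting distribution of the cosine similarity for $m-2n\asymp n^{2/3}$ is not determined by our arguments.

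\appendices

\section{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

Put $V=\z^\perp$, $d=m-1$, $k=n-1$ and $p=m-n$. Then $W=\C\z\oplus W'$, where $W'$ is a uniform $k$-dimensional subspace of $V$. Let $N_S$ count the eigenpairs with $(\lambda,q)\in S$. We bound $\E N_S$ by an integral, rewrite the integrand as a Jacobian, and then count preimages.

\subsection{Parametrization of the eigenvectors}\label{app:gen}

Almost surely, $\z$ is cyclic for $\bm{M}_W$, and no eigenvector of $\bm{M}_W$ is an eigenvector of $\bm{M}$. To see this, let $\bm{Q}=[\z,\bm{Q}']$ be an orthonormal basis of $W$, and set $\bm{D}_0=\bm{Q}^\UH\bm{MQ}$ and $\bm{R}=(\bm{I}-\bm{QQ}^\UH)\bm{MQ}$. The two properties say that the matrices $[\bm{D}_0^j\bm{Q}^\UH\z]_{0\le j<n}$ and $\sum_{0\le j<n}\bm{D}_0^j\bm{R}^\UH\bm{R}\bm{D}_0^j$ are invertible. Their determinants are real analytic on the connected manifold of all $\bm{Q}'$. Both properties hold for $W=\mathrm{span}\{\bm{M}^j\z:j<n\}$, so both hold almost surely.

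Consequently, $\bm{M}_W$ has simple eigenvalues, and these strictly interlace those of $\bm{M}_{W'}$. Each eigenvector can be written as $\z+\vv$ with $\bm0\ne\vv\in W'$.

Let $\bm{b}=\Pz\bm{M}\z$. For $\bm0\ne\vv\in V$, define
\[
\lambda(\vv)=\frac{\vv^\UH(\bm{b}+\bm{M}_V\vv)}{\|\vv\|^2},\quad \bm{N}=\bm{M}_V-\lambda(\vv),\quad \rr=\bm{b}+\bm{N}\vv,\quad h(\vv)=\lambda(\vv)-\z^\UH\bm{M}\z-\bm{b}^\UH\vv .
\]
Then $\rr\perp\vv$ and $(\bm{M}-\lambda)(\z+\vv)=\rr-h\z$. Hence, for $\vv\in W'$, the vector $\z+\vv$ is an eigenvector of $\bm{M}_W$ exactly when $h=0$ and $\bm{P}_{W'}\rr=\bm0$. If $h=0$, then $\lambda$ is the Rayleigh quotient of $\z+\vv$, so $\bm{N}$ is Hermitian.

At a point with $h=0$ and $\rr\ne\bm0$, introduce the complex linear forms
\[
\ell_1=\rr^\UH\dd\vv/\|\rr\|,\qquad \ell_2=\vv^\UH\bm{N}\dd\vv/\|\vv\| .
\]
Differentiating $\vv^\UH\rr=0$ gives $\|\vv\|^2\dd\lambda=\|\rr\|\bar\ell_1+\|\vv\|\ell_2$. Using $\bm{b}=\rr-\bm{N}\vv$, we obtain
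\begin{equation}\label{eq:dh}
\dd h=A_v\ell_2+\|\rr\|\big(\bar\ell_1/\|\vv\|^2-\ell_1\big),\qquad A_v=(1+\|\vv\|^2)/\|\vv\| .
\end{equation}

At an eigenvector, $\ell_1$ vanishes on $W'$. The differential of $\vv\mapsto(h,\bm{P}_{W'}\rr)$ on $W'$ is then $(A_v\ell_2,\bm{P}_{W'\ominus\vv}\bm{N}\dd\vv)$. It maps onto $\C\times(W'\ominus\vv)$ with real Jacobian $A_v^2|\det\bm{N}_{W'}|^2$, which is nonzero by strict interlacing. Thus all eigenvectors lie in the open set $\mathcal{O}\subset V$ on which $\vv\neq\bm0$, $\rr\ne\bm0$ and $\dd h$ is surjective.

Let $X=\mathcal{O}\cap\{h=0\}$, a manifold of real dimension $2d-2$. Let $\mu_X$ be its surface measure divided by the normal Jacobian of $h$, and let $X_S$ be the part of $X$ on which $(\lambda,q)\in S$.

\subsection{A Kac--Rice bound}

Let $\phi\ge0$ be continuous with compact support in $\mathcal{O}$. Linearizing at each eigenvector $\vv_j$ gives
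\[
\sum_j\phi(\vv_j)\le\liminf_{\epsilon\to0}\int_{W'}\phi\,A_v^2|\det\bm{N}_{W'}|^2\,\frac{\mathbb{I}(|h|\le\epsilon)}{\pi\epsilon^2}\,\frac{(k-1)!\,\mathbb{I}(\|\bm{P}_{W'}\rr\|\le\epsilon)}{(\pi\epsilon^2)^{k-1}}\,\dd\vv .
\]
We take expectations and apply Fatou's lemma. By polar coordinates, any nonnegative function $F(\vv,W')$ satisfies
\[
\E\int_{W'}F\,\dd\vv=\frac{(d-1)!}{\pi^p(k-1)!}\int_V\|\vv\|^{-2p}\,\E[F\mid \vv\in W']\,\dd\vv .
\]
Given $\vv\in W'$, the ratio $\|\bm{P}_{W'}\rr\|^2/\|\rr\|^2$ is $\mathrm{Beta}(k-1,p)$. So the event $\|\bm{P}_{W'}\rr\|\le\epsilon$ has probability $(B_0+o(1))(\epsilon/\|\rr\|)^{2(k-1)}$, where $B_0=\binom{d-2}{k-1}$. Conditioned on it, $W'$ converges in law to $\C\vv\oplus W''$, where $W''$ is a uniform $(k-1)$-dimensional subspace of $E=V\ominus\mathrm{span}\{\vv,\rr\}$. Both limits are uniform on the support of $\phi$.

The coarea formula for $h$ now bounds $\E\sum_j\phi(\vv_j)$ by an integral against $\mu_X$. This inequality between Radon measures extends to Borel sets, and gives
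\begin{equation}\label{eq:KR}
\E N_S\le\frac{B_0}{V_0}\int_{X_S}\frac{A_v^2\,\Phi(\vv)}{\|\vv\|^{2p}\|\rr\|^{2(k-1)}}\,\dd\mu_X,\qquad \Phi(\vv)=\E\big[(\det\bm{N}_{\C\vv\oplus W''})^2\big].
\end{equation}
Here $V_0=\pi^{d-1}/(d-1)!$ is the volume of the projective space $\mathsf{P}(V)$.

\subsection{The expected squared determinant}

Let $\bm{B}$ be Hermitian, and let $W''$ be a uniform $j$-dimensional subspace. Writing $e_j$ for the elementary symmetric polynomials in the eigenvalues, we have
\begin{equation}\label{eq:schur}
\E(\det\bm{B}_{W''})^2=\frac{(e_j^2-e_{j-1}e_{j+1})(\bm{B})}{(e_j^2-e_{j-1}e_{j+1})(\bm{I})}.
\end{equation}
This is a case of the classical identity $\E s_\nu(\bm{BUPU}^\UH)=s_\nu(\bm{B})s_\nu(\bm{P})/s_\nu(\bm{I})$ for Schur polynomials and Haar unitary $\bm{U}$ \cite{Mac}. One takes $\bm{P}$ to be a projector of rank $j$ and $\nu=(2^j)$, for which $s_\nu=e_j^2-e_{j-1}e_{j+1}$.

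For $\vv\in X$, let $F(\xi)=\sum_jF_j\xi^j$ be the determinant of the complex linear map
\[
\dd\vv\mapsto\big(\bm{P}_E(\bm{I}+\xi\bm{N})\dd\vv,\ \ell_2,\ \ell_1\big),
\]
computed in an orthonormal basis that ends with $\vv/\|\vv\|$ and $\rr/\|\rr\|$. Put $N_{vv}=\vv^\UH\bm{N}\vv/\|\vv\|^2$, and let $\bm{B}$ be the Schur complement of $N_{vv}$ in $\bm{N}_{E\oplus\C\vv}$. Then
\[
F(\xi)=N_{vv}\det(\bm{I}+\xi\bm{B}),\qquad \det\bm{N}_{\C\vv\oplus W''}=N_{vv}\det\bm{B}_{W''}.
\]
In dimension $d-2$ and with $j=k-1$, the denominator in \eqref{eq:schur} equals $B_0^2(d-1)/(pk)$. By Parseval's identity, for every radius $R>0$,
\begin{equation}\label{eq:Phi}
\Phi(\vv)=\frac{pk\,(F_{k-1}^2-F_{k-2}F_k)}{(d-1)B_0^2}\le\frac{pk}{(d-1)B_0^2}\int_0^{2\pi}\frac{|F(Re^{\mathrm{i}\varphi})|^2}{R^{2(k-1)}}\frac{\dd\varphi}{2\pi}.
\end{equation}
The case $N_{vv}=0$ follows by continuity in $\bm{N}$.

\subsection{The integrand as a Jacobian}

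For $(\vv,\xi)\in X\times\C$, put $\bm{e}=\vv+\xi\rr$ and $t=\|\vv\|^2/\|\bm{e}\|^2$. With $\varphi=\arg\xi$,
\[
\|\xi\rr\|^2=(1-t)\|\bm{e}\|^2,\qquad \dd t\,\frac{\dd\varphi}{2\pi}=\frac{t^2\|\rr\|^2}{\pi\|\vv\|^2}\,\dd^2\xi .
\]
The $\mathrm{Beta}(p,k)$ density is $(d-1)B_0t^{p-1}(1-t)^{k-1}$. Let $I$ consist of the $t\in(0,1)$ within $1/m$ of its mode $(p-1)/(m-3)$. By unimodality, $I$ has mass at least $1/m$. Since $\kappa=p/m$ and $m\ge9$, we have $|t-\kappa|\le4/m$ on $I$.

We average \eqref{eq:Phi} over the radius, giving $t$ this Beta law conditioned on $I$, and substitute the result into \eqref{eq:KR}. The factors $B_0$ and the large powers of $t$ and $1-t$ cancel, leaving
\begin{equation}\label{eq:avg}
\E N_S\le\frac{mpk}{\pi}\int_{X_S}\int_{t\in I}\frac{1}{\|\vv\|^2}\cdot\frac{t\|\rr\|^2A_v^2|F(\xi)|^2}{V_0\|\bm{e}\|^{2(d-1)}}\,\dd^2\xi\,\dd\mu_X .
\end{equation}

For a one-form with values in a complex Euclidean space, let $\vol(\cdot)$ denote the pullback of the Lebesgue volume form. By \eqref{eq:dh}, the real linear map $\dd\vv\mapsto(\bm{P}_E(\bm{I}+\xi\bm{N})\dd\vv,\dd h,\ell_1)$ has Jacobian $A_v^2|F(\xi)|^2$. Therefore, on $X$,
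\begin{equation}\label{eq:onX}
A_v^2|F(\xi)|^2\,\dd\mu_X=\big|\vol(\bm{P}_E(\bm{I}+\xi\bm{N})\dd\vv)\wedge\vol(\ell_1)\big| .
\end{equation}

Let $\Omega$ be the pullback, under $(\vv,\xi)\mapsto[\bm{e}]$, of the uniform probability volume form on $\mathsf{P}(V)$. Explicitly, $\Omega=V_0^{-1}\vol(\bm{P}_{V\ominus\bm{e}}\dd\bm{e}/\|\bm{e}\|)$. Write $V\ominus\bm{e}=E\oplus\C\bm{o}$ for a unit vector $\bm{o}\in\mathrm{span}\{\vv,\rr\}$, so that $|\bm{o}^\UH\rr|^2=t\|\rr\|^2$. We have
\[
\dd\bm{e}=(\bm{I}+\xi\bm{N})\dd\vv-\xi\vv\,\dd\lambda+\rr\,\dd\xi .
\]
Its component in $E$ is $\bm{P}_E(\bm{I}+\xi\bm{N})\dd\vv$, and $\dd\xi$ appears only in its component along $\bm{o}$. Together with \eqref{eq:onX}, this shows that the second fraction in \eqref{eq:avg}, multiplied by $\dd^2\xi\,\dd\mu_X$, equals $|\Omega\wedge\vol(\ell_1)|$.

Let $\mathcal{B}\subset\mathsf{P}(V)$ be the set of directions that drive a fixed point with $(\lambda,q)\in S$. This set is well defined, because Definition~\ref{def:fp} depends only on $\Pz\ze$ and is invariant under complex scaling. It is semialgebraic, and its uniform measure $|\mathcal{B}|$ is the probability on the right side of the theorem. If $\vv\in X_S$ and $t\in I$, then $(\z+\vv,\lambda,\xi)$ is a fixed point driven by $\bm{e}$, so $[\bm{e}]\in\mathcal{B}$.

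Finally, let $x_1,\ldots,x_{2d}$ be the real coordinates of $\vv/\|\vv\|$. Since $\rr\perp\vv$, we have $\vol(\ell_1)/\|\vv\|^2=\sum_{i<j}c_{ij}\,\dd x_i\wedge\dd x_j$ with $|c_{ij}|\le1$. Hence
\begin{equation}\label{eq:forms}
\E N_S\le m^3\sum_{i<j}\int_{X\times\C}\mathbb{I}([\bm{e}]\in\mathcal{B})\,|\Omega\wedge\dd x_i\wedge\dd x_j| .
\end{equation}

\subsection{Counting preimages}

Put $\tau=\lambda(\vv)-1/\xi$. We discard the null set on which $\xi=0$ or $\tau$ is an eigenvalue of $\bm{M}_V$. We claim that the map $(\vv,\xi)\mapsto([\bm{e}],x_i,x_j)$ then has at most $(3m)^5$ preimages with nonzero Jacobian over any point.

Since $\bm{e}/\xi=(\bm{M}_V-\tau)\vv+\bm{b}$, the map $(\vv,\xi)\mapsto(\bm{e}/\xi,\tau)$ is a change of coordinates on the corresponding open subset of $V\times\C$. Fix $[\bm{e}]=[\bm{g}]$ and write $\bm{e}/\xi=\sigma\bm{g}$. Then
\[
\vv=(\bm{M}_V-\tau)^{-1}(\sigma\bm{g}-\bm{b})
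\]
is a ratio of polynomials in $(\sigma,\tau)$ of degree at most $d$. Introduce a real unknown $R=\|\vv\|$. The equations $\|\vv\|^2h=0$ and $R^2=\|\vv\|^2$, together with the prescribed values of $x_i$ and $x_j$, are five real equations in five real unknowns. After clearing the nonvanishing denominators, they are polynomial of degree at most $3m$.

Because $\dd h$ is surjective, each preimage with nonzero Jacobian gives a nondegenerate solution of this system. By B\'ezout's inequality, the number of nondegenerate solutions is at most the product of the degrees. This proves the claim.

By the area formula, each integral in \eqref{eq:forms} is at most $4(3m)^5|\mathcal{B}|$. There are at most $2m^2$ of them, so $\PP(N_S\ge1)\le\E N_S\le Cm^{10}|\mathcal{B}|$. \hfill$\blacksquare$

\section{Upper Bound for All Weighting Rules}\label{app:upper}

We first record identities that are also used in Appendix~\ref{app:lower}. For a fixed point, put $a=\z^\UH\uu$ and $\bm{d}=\ff-\uu$. Definition~\ref{def:fp} gives $a=\alpha+\z^\UH\ze$ and the orthogonal decomposition $\Pz\ze=\Pz\uu+\bm{d}$. Hence, by Lemma~\ref{lem:gauss}, w.v.h.p.\ every fixed point satisfies
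\begin{equation}\label{eq:basic}
\begin{gathered}
a=\alpha+O(\eta),\qquad \ze^\UH\Pz\uu=\|\Pz\uu\|^2=\kappa+O(\eta),\\
\ze^\UH\bm{d}=\|\bm{d}\|^2=1/\delta+O(\eta),\qquad q=\frac{|a|^2}{|a|^2+\kappa}+O(\eta).
\end{gathered}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:upper}}

Write $s=|\alpha|^2$. We will show that $s<s_1=s_\star+C_1\varepsilon$ for a large constant $C_1\ge2$. By \eqref{eq:basic}, this is enough. Since $s_1\ge\eta^{2/3}$, we may assume that $s\ge\eta^{2/3}$.

\emph{Step 1: polynomial bounds.} Suppose that $|a|\min_i|z_i|\ge m$. Then $u_i=az_i(1+O(1/m))$ for all $i$. So $\bm{d}=\xi(\bm{T}-\lambda)\uu$ is within $O(\|\bm{d}\|/m)$ of the fixed subspace $\mathrm{span}\{\z,\bm{T}\z\}$. The projection of $\ze$ on this subspace has norm $O(\eta)$. Thus $|\ze^\UH\bm{d}|\le C\eta\|\bm{d}\|$, contrary to \eqref{eq:basic}. It follows that $s$ and $\|\uu\|$ are at most $m^C$.

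Next, $f_i=K_iu_i$ with $K_i=1+\xi(T_i-\lambda)$. For $i\ne j$, the quantity $z_jf_i-z_if_j=z_j\zeta_i-z_i\zeta_j$ is complex Gaussian with variance at least $m^{-C}$. W.v.h.p., all these quantities have modulus at least $m^{-O(1)}$. Hence, for a suitable constant $C'$, at most one index has $|K_i|<m^{-C'}$. Set $H_i=1$ at this index, if it exists, and $H_i=1/K_i$ elsewhere.

The vector $\bm{H}$ belongs to a deterministic set $\mathcal{H}$. It consists of the vectors with entries $1/(\beta_0+\beta_1T_i)$ of modulus at most $m^{C'}$, where $\beta_0,\beta_1\in\C$, except for at most one entry, which equals one.

\emph{Step 2: a net whose size does not depend on $\bm{T}$.} Fix the exceptional index and an integer $\Theta$. Cut the space $\R^4$ of $(\beta_0,\beta_1)$ by the hyperplanes on which the real or imaginary part of some $\beta_0+\beta_1T_i$ equals $j/\Theta$, for an integer $|j|\le\Theta^2$. This creates $O((m\Theta^2)^4)$ faces. On a face, each $\beta_0+\beta_1T_i$ either varies by at most $2/\Theta$ or has modulus at least $\Theta$ throughout. Elements of $\mathcal{H}$ arising from the same face therefore differ by at most $2m^{2C'}/\Theta$ in each entry. So, for every $C''$, the set $\mathcal{H}$ has an $m^{-C''}$-net of size $m^{O(1)}$.

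\emph{Step 3: a lower tail bound.} For deterministic $\alpha$ and $\bm{H}$, define
\[
L=1+\kappa/s,\qquad Q(\alpha,\bm{H})=\|\bm{H}\circ(\alpha\z+\ze)-L\alpha\z\|^2,\qquad H_i^s=\frac{(s+\kappa)w_i}{1+sw_i}.
\]
Note that $\min(1,\kappa w_i)\le H_i^s\le1+w_i$. Gaussian integration and the inequality $\log(1+x)\ge x/(1+x)$ give, for $\theta>0$,
\[
\E e^{-m\theta Q}\le\exp\Big(-\theta\sum_i\frac{|H_i|^2+sw_i|H_i-L|^2}{1+\theta|H_i|^2}\Big).
\]
The $i$th numerator equals $(1+sw_i)|H_i-H_i^s|^2+LH_i^s$. If $\theta L^2\le2$, then $2\theta LH_i^s\le1+sw_i$, because $(1+sw_i)^2\ge4sw_i$. Using $|H_i|^2\le2|H_i-H_i^s|^2+2(H_i^s)^2$, we find that the $i$th fraction is at least $LH_i^s-2\theta L(H_i^s)^3$.

We choose $\theta=\eta/\sqrt L$. This is allowed, since $s\ge\eta^{2/3}$ gives $\theta L^2\le(1+\eta^{2/3})^{3/2}$. As $\av{(H^s)^3}\le C$ and $\log m/(m\theta)=\eta\sqrt L$, Markov's inequality shows that, w.v.h.p.,
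\begin{equation}\label{eq:Qlow}
Q(\alpha,\bm{H})\ge L\av{H^s}-C\eta\sqrt L .
\end{equation}
When $\|\ze\|\le2$, both sides are $m^{O(1)}$-Lipschitz in $(\alpha,\bm{H})$ on the range $\eta^{2/3}\le s\le m^C$, $\bm{H}\in\mathcal{H}$. By Step~2 and a union bound, \eqref{eq:Qlow} holds w.v.h.p.\ on this whole range.

\emph{Step 4: evaluation at a fixed point.} By \eqref{eq:basic},
\[
\|\uu-L\alpha\z\|^2=|\z^\UH\ze-\kappa\alpha/s|^2+\|\Pz\uu\|^2=\kappa L+O(\eta\sqrt L).
\]
The vector $\bm{H}\circ\ff$ agrees with $\uu$ except at the exceptional index $i$. That index contributes $|\zeta_i-\kappa\alpha z_i/s|^2\le C\eta^2L\le C\eta\sqrt L$ to $Q$. Thus \eqref{eq:Qlow} gives $L(\av{H^s}-\kappa)\le C\eta\sqrt L$.

Let $G_s$ and $\hat\psi_1$ be as in Lemma~\ref{lem:G}. From $\av{G_s}+s\av{wG_s}=1$, we get
\[
L(\av{H^s}-\kappa)=\av{H^s}\big(1-\kappa\hat\psi_1(s)\big).
\]
Suppose that $s\ge s_1$. Since $\av{H^s}\ge c$ and $s\ge\max(s_\star,\eta^{2/3})$, we obtain
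\[
1-\kappa\hat\psi_1(s)\le C\eta\sqrt L\le C\varepsilon,
\]
with constants independent of $C_1$. On the other hand, $\hat\psi_1$ is decreasing and $\kappa\psi(s_\star)\le1$. Hence
\[
1-\kappa\hat\psi_1(s)\ge1-\kappa\psi(s_1)-C\eta\ge cC_1\varepsilon-C\eta .
\]
These two bounds are incompatible when $C_1$ is large. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}-(i)}

First let $m\ge2n-n^{2/3}\log^{1/3}n$, and condition on a typical $\z$. If the weights are distinct, the result follows from Theorem~\ref{thm:comp} and Lemma~\ref{lem:upper}.

Otherwise, approximate $\bm{T}$ by diagonal matrices with distinct entries. A spectral projector of $\bm{D}$ of rank $j$ is the limit of sums of $j$ rank-one spectral projectors of the approximations. So $\max_\lambda P^2(\lambda)$ is at most the limit inferior of the corresponding maxima. The constants do not depend on the weights, and Fatou's lemma gives the result.

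Now let $m<2n-n^{2/3}\log^{1/3}n$. By unitary invariance, we may take $\bm{x}_\star$ to be uniform. We apply Theorem~\ref{thm:weak}-(i) to each of the $n$ vectors in a measurable orthonormal eigenbasis of $\bm{D}$, and use a union bound. \hfill$\blacksquare$

\section{Performance of $\T_\star$}\label{app:lower}

In this appendix, $T_i=\T_\star(y_i)=1-1/w_i$. We use the functions $G_\sigma$, $\hat\psi_1$, $\hat\psi_2$ and $\chi$ of Lemma~\ref{lem:G}, as well as
\[
\Lambda(\sigma)=1+\sigma-\frac{\kappa}{\av{G_\sigma}},\qquad \Sigma(\sigma)=\frac{\kappa(1-\kappa\hat\psi_2(\sigma))}{\chi(\sigma)-1}.
\]

\subsection{Proof of Lemma~\ref{lem:lower}}

By Lemma~\ref{lem:typ}, the equation $\kappa\hat\psi_1(\hat s)=1$ has a solution $\hat s=s_\star+O(\eta)$. Thus $\hat s\asymp s_\star$ and $\varepsilon\asymp\eta/\sqrt{\hat s}$. Let $H=(\hat s+\kappa)G_{\hat s}$. The identities $\av{G_{\hat s}}+\hat s\av{wG_{\hat s}}=1$ and $(1+\hat sw)H^2=(\hat s+\kappa)wH$ yield
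\begin{equation}\label{eq:ref}
\av{H}=\kappa,\quad \av{wH}=1,\quad \av{H^2}=\kappa-\hat s(\chi(\hat s)-1),\quad \Lambda(\hat s)=1/\delta,\quad \Sigma(\hat s)=\hat s .
\end{equation}

Consider a fixed point satisfying \eqref{eq:weakreg}. Put $\omega=-1/\xi$ and $\sigma=\lambda+\omega-1$. The definition of $\ff$ has the two equivalent forms
\begin{align}
\omega\bm{d}&=a(\lambda-\vartheta-\bm{T})\z+(\lambda-\bm{T})\Pz\uu,\label{eq:fp1}\\
(1+\sigma-\bm{T})\uu&=\omega\ff+\vartheta a\z .\label{eq:fp2}
\end{align}

\emph{Step 1: $\omega$ and $a$ are bounded.} Let $\bm{J}$ project onto the coordinates with $w_i\ge w_0$. We choose the constant $w_0\in(0,1)$ so that $\|(\bm{I}-\bm{J})\ze\|\le1/(4\sqrt\Delta)$ w.v.h.p. Since $\|\bm{JT}\|\le C$, \eqref{eq:fp1} shows that $\bm{Jd}$ is within $C/|\omega|$ of the fixed subspace $\mathrm{span}\{\bm{J}\z,\bm{JT}\z\}$. Hence
\[
\|\bm{d}\|^2=\ze^\UH\bm{d}\le\|\bm{d}\|/(4\sqrt\Delta)+C\eta\|\bm{d}\|+C/|\omega| .
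\]
As $\|\bm{d}\|\ge1/(2\sqrt\Delta)$, it follows that $|\omega|\le C$, and so $|\sigma|\le C$.

A positive fraction of the $w_i$ lies in each of $[1,2]$ and $[3,4]$. Therefore $\|\bm{J}(\lambda-\vartheta-\bm{T})\z\|\ge c$. Applying $\bm{J}$ to \eqref{eq:fp1} now gives $|a|\le C$.

\emph{Step 2: $\sigma$ stays away from the poles of $G_\sigma$.} Let $\bm{g}=\bm{H}\circ\ze$, so that $(1+\hat s-\bm{T})\bm{g}=(\hat s+\kappa)\ze$. By Lemma~\ref{lem:gauss}, \eqref{eq:basic} and \eqref{eq:ref},
\[
\bm{g}^\UH\z=O(\eta),\quad \bm{g}^\UH\ff=\kappa+O(\eta),\quad \ze^\UH\uu=\kappa+O(\eta),\quad \|\bm{g}\|^2\le\kappa-c\hat s .
\]
We multiply \eqref{eq:fp2} by $\bm{g}^\UH$ and use $\omega=(\sigma-\hat s)+(\hat s+\kappa)-(\lambda-1/\delta)$. This gives
\[
(\sigma-\hat s)(\kappa-\bm{g}^\UH\uu)=\kappa(\lambda-1/\delta)+O(\eta).
\]
Here $|\bm{g}^\UH\uu|\le\|\bm{g}\|\|\Pz\uu\|+O(\eta)\le\kappa-c\hat s$, so $\Re(\kappa-\bm{g}^\UH\uu)\ge c\hat s$. By \eqref{eq:weakreg}, the right side is a nonnegative number plus $O(\eta\log m)$. Therefore
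\[
\Re\sigma\ge\hat s-\frac{C\eta\log m}{\hat s}\ge-C\eta^{1/3}\log m\ge-\frac1{2\max_iw_i}.
\]
Thus $\sigma$ lies in a region $\mathcal{R}$ to which Lemma~\ref{lem:G} applies.

\emph{Step 3: the scalar equations.} Write $G=G_\sigma$. By \eqref{eq:fp2}, $\uu=\bm{G}\circ(\beta\z+\omega\ze)$, where $\beta=(\omega+\vartheta)a+O(\eta)$. We use Lemma~\ref{lem:gauss}, uniformly over $\mathcal{R}$, to evaluate $\z^\UH\uu$, $\ze^\UH\uu$ and $\|\uu\|^2$. Up to errors $O(\eta)$,
\[
a=\beta\av{wG},\qquad \kappa=\omega\av{G},\qquad |a|^2+\kappa=|\beta|^2\av{w|G|^2}+|\omega|^2\av{|G|^2}.
\]
By \eqref{eq:weakreg} and \eqref{eq:basic}, $|a|^2\ge c\hat s$, so $\eta/|a|=O(\varepsilon)$. The three equations therefore give
\begin{align}
\omega+\vartheta&=1/\av{wG}+O(\varepsilon),\label{eq:s1}\\
\omega&=\kappa/\av{G}+O(\eta),\quad\text{that is,}\quad\lambda=\Lambda(\sigma)+O(\eta),\label{eq:s2}\\
|a|^2&=\Sigma(\sigma)+O(\eta).\label{eq:s3}
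\end{align}

\emph{Step 4: solving the equations.} We have $\Im\omega=\Im\sigma$. Since $\Im G=-|G|^2\Im\sigma$, we also have $\Im(1/\av{wG})=\chi(\sigma)\Im\sigma$. As $\chi-1\ge c$, the imaginary part of \eqref{eq:s1} gives $\Im\sigma=O(\varepsilon)$. Put $\sigma_1=\Re\sigma$. Subtracting \eqref{eq:s2} from \eqref{eq:s1}, we obtain
\[
0\le\vartheta=\frac{1-\kappa\hat\psi_1(\sigma_1)}{\av{wG_{\sigma_1}}}+O(\varepsilon).
\]
Since $\hat\psi_1'\le-c$, this forces $\sigma_1\ge\hat s-C\varepsilon$.

On the real part of $\mathcal{R}$, both $\hat\psi_2$ and $\chi$ are nonincreasing. So $\Sigma\ge\Sigma(\hat s)=\hat s$ to the right of $\hat s$. As $\Sigma$ is Lipschitz, \eqref{eq:s3} gives $|a|^2\ge\hat s-C\varepsilon$. By \eqref{eq:basic}, $q\ge\rho_\star^2(\delta)-C\varepsilon$.

Finally, $\Lambda$ is holomorphic, real on the real axis, and has a bounded second derivative on $\mathcal{R}$. Hence $\Re\Lambda(\sigma)=\Lambda(\sigma_1)+O(\varepsilon^2)$. On the real axis, $\Lambda'=1-\kappa\hat\psi_2=(\chi-1)\Sigma/\kappa$. This is positive to the right of $\hat s$ and is $O(\hat s)$ at $\hat s$. By \eqref{eq:s2},
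\[
\lambda\ge\Lambda(\hat s)-C(\eta+\hat s\varepsilon+\varepsilon^2)\ge1/\delta-C\eta .
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}-(ii)}

The eigenvalues are almost surely simple by Appendix~\ref{app:gen}, and part (i) gives the upper bound. For the lower bound we may assume $s_\star\ge\eta^{2/3}$, since otherwise $\rho_\star^2(\delta)=O(\varepsilon_{m,n})$. Condition on a typical $\z$. Let $\lambda(\vartheta)$ and $q(\vartheta)$ describe the leading eigenpair of $(\bm{T}+\vartheta\z\z^\UH)_W$.

\emph{Step 1: the path has a polynomial Lipschitz constant.} The function $\lambda(\vartheta)$ is $1$-Lipschitz. Let $\nu_1>\nu_2>\cdots$ be the eigenvalues of $\bm{T}_{W'}$, with unit eigenvectors $\bm{o}_j$, and put $b_j=\bm{o}_j^\UH\bm{T}\z$. The leading eigenvector $\z+\vv$ satisfies
\[
q=\frac1{1+\|\vv\|^2},\qquad \|\vv\|^2=\sum_j\frac{|b_j|^2}{(\lambda-\nu_j)^2},\qquad \lambda>\nu_1 .
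\]
Hence
\[
\Big|\frac{\dd q}{\dd\lambda}\Big|\le\frac{2q^2\|\vv\|^2}{\lambda-\nu_1}\le\frac{2q^2\|\vv\|^3}{|b_1|}\le\frac2{|b_1|}.
\]

To bound $|b_1|$, let $(\mu_l,\bm{e}_l)$ be the eigenpairs of $\bm{T}_V$, with $\|\bm{e}_l\|=1$. They satisfy $(\bm{T}-\mu_l)\bm{e}_l=(\z^\UH\bm{Te}_l)\z$ and $\sum_i|z_i|^2/(T_i-\mu_l)=0$. Isolating the weight nearest to $\mu_l$ in this sum gives
\[
|\z^\UH\bm{Te}_l|\ge\min_i|T_i-\mu_l|\ge\tfrac12\min_i|z_i|^2\,\min_{i\ne j}|T_i-T_j|\ge m^{-C}.
\]
The unitaries of $V$ that are diagonal in the basis $(\bm{e}_l)$ commute with $\bm{T}_V$ and preserve the law of $W'$. So $|b_1|$ has the law of $|\sum_le^{\mathrm{i}\varphi_l}(\z^\UH\bm{Te}_l)(\bm{e}_l^\UH\bm{o}_1)|$, where the $\varphi_l$ are independent uniform phases, independent of $W'$. Some term of this sum has modulus at least $m^{-C-1}$. Conditioning on everything except its phase gives $\PP(|b_1|\le xm^{-C-1})\le x$ for $x\le1$. Thus, w.v.h.p., $q(\vartheta)$ is $m^{C_2}$-Lipschitz for a constant $C_2$.

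\emph{Step 2: following the path.} Take a grid in $[0,\bar\vartheta]$ that contains both endpoints and has spacing of order $m^{-C_2-1}$. At each grid point, we apply Lemma~\ref{lem:lower} with a sufficiently large $K$, followed by Theorem~\ref{thm:comp}. We obtain a constant $C_3$ such that, w.v.h.p., at every grid point \eqref{eq:weakreg} implies
\begin{equation}\label{eq:strongreg}
\lambda(\vartheta)\ge1/\delta-\eta\log m,\qquad q(\vartheta)\ge\rho_\star^2(\delta)-C_3\varepsilon .
\end{equation}
We may assume $\rho_\star^2(\delta)\ge4C_3\varepsilon$, since otherwise there is nothing to prove.

Since $\z^\UH\bm{T}\z=\av{w}-1=0$ and $T_i\le1$, we have $\vartheta\le\lambda(\vartheta)\le1+\vartheta q(\vartheta)$. So the upper bound on $\lambda$ in \eqref{eq:weakreg} always holds. Moreover, \eqref{eq:strongreg} holds at $\bar\vartheta$, where $\lambda\ge1$ and $q\ge1-1/\bar\vartheta=\rho_\star^2(\Delta)\ge\rho_\star^2(\delta)$; recall from \cite[Theorem~1]{MDXMW} that the function $\rho_\star^2$ is increasing.

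If \eqref{eq:strongreg} holds at one grid point, Step~1 gives \eqref{eq:weakreg} at the next smaller one. Hence \eqref{eq:strongreg} holds there as well. By induction, it holds at $\vartheta=0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

We use the conditional second moment method, as in \cite{MM,DMM}. Without noise, the pair integral can be evaluated exactly by passing to the sum and the difference of two signals. This device is familiar from the study of injectivity \cite{HRWX}.

Let $r=2n-m\ge1$, $k=n-1$ and $\bm{x}=\bm{x}_\star/\sqrt n$. The vector $\bm{Y}=|\bm{Ax}|^2$ has the uniform law $\nu$ on the probability simplex, whose volume is $\sqrt m/(m-1)!$. Given $(\bm{A},\bm{Y})$, let $\bm{x}'$ be an independent sample from the posterior, and put $t=|\bm{x}^\UH\bm{x}'|^2$. Our main task is to show that, w.v.h.p.,
\begin{equation}\label{eq:t0}
t\le t_0=\frac{C_4\log n}{r+\sqrt{n\log n}} .
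\end{equation}

After multiplying the rows of $\bm{A}$ by phases, $\z$ has positive entries. The differential of $[\bm{x}]\mapsto\bm{Y}$ is then the map $\vv\mapsto2\z\circ\Re\vv$ from $W'=W\ominus\z$ to $\bm1^\perp$. In a real orthonormal basis of $\z^\perp$, we can represent $W'$ as the range of an $(m-1)\times k$ standard complex Gaussian matrix $\bm{G}$. Since $2k\ge m-1$, the differential is almost surely onto. Thus, given $\bm{A}$, the law of $\bm{Y}$ has a density $Z$ with respect to $\nu$, and
\begin{equation}\label{eq:Z}
\PP(Z(\bm{Y})\le x)=\E\int Z\,\mathbb{I}(Z\le x)\,\dd\nu\le x .
\end{equation}
We will also use the following fact. For a positive unit vector $\bm\alpha\in\R^m$, multiplication by $\mathrm{diag}(\bm\alpha)$ maps $\bm\alpha^\perp$ to $\bm1^\perp$ with determinant $\sqrt m\prod_i\alpha_i$.

\subsection{The pair integral}

For $t\in[0,1]$, define $\theta\in[0,\pi/4]$ by $\cos2\theta=\sqrt t$. Let $(\bm\alpha,\bm\beta)$ be a uniformly distributed orthonormal pair in $\R^m$, and put $\bm{Y}_t=\cos^2\theta\,\bm\alpha^2+\sin^2\theta\,\bm\beta^2$. We claim that, for every closed subset $\mathcal{E}$ of the simplex,
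\begin{equation}\label{eq:pair}
\E\big[Z(\bm{Y})\,\mathbb{I}(\bm{Y}\in\mathcal{E},\,t\in U)\big]\le\frac{n-1}2\int_U(1-t)^{(r-3)/2}\,\PP(\bm{Y}_t\in\mathcal{E})\,\dd t .
\end{equation}
Here $U$ is any relatively open subinterval of $[0,1]$ on which $(1-t)^{(r-3)/2}$ is integrable.

Let $\tilde{\bm{x}}$ be uniform and independent of $(\bm{A},\bm{x})$. Put $\tilde{\bm{Y}}=|\bm{A}\tilde{\bm{x}}|^2$ and $\tilde t=|\bm{x}^\UH\tilde{\bm{x}}|^2$. Let $v_\epsilon$ be the volume of an $\epsilon$-ball in $\bm1^\perp$, divided by the volume of the simplex. By Lebesgue differentiation, applied to a countable dense family of test functions, the measures
\[
v_\epsilon^{-1}\,\PP\big(\tilde{\bm{x}}\in\cdot\,,\ \|\tilde{\bm{Y}}-\bm{Y}\|\le\epsilon\mid\bm{A},\bm{Y}\big)
\]
almost surely converge weakly to $Z(\bm{Y})$ times the posterior. Since $U$ is open, Fatou's lemma bounds the left side of \eqref{eq:pair} by
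\begin{equation}\label{eq:moll}
\liminf_{\epsilon\to0}\,v_\epsilon^{-1}\,\PP\big(\|\tilde{\bm{Y}}-\bm{Y}\|\le\epsilon,\ \bm{Y}\in\mathcal{E},\ \tilde t\in U\big).
\end{equation}

The density of $\tilde t$ is $(n-1)(1-t)^{n-2}$. Given $\tilde t=t$, and after adjusting a global phase, the vectors $\bm{Ax}$ and $\bm{A}\tilde{\bm{x}}$ equal $\cos\theta\,\bm{a}\pm\sin\theta\,\bm{b}$, where $(\bm{a},\bm{b})$ is a uniform orthonormal pair in $\C^m$. Rotate each coordinate so that $\bm{a}$ becomes a positive vector $\bm\alpha$. Its density on the positive part of the real sphere is proportional to $\prod_i\alpha_i$. Given $\bm\alpha$, the pair $(\Re\bm{b},\Im\bm{b})$ is uniform on the unit sphere of the real space $\bm\alpha^\perp\times\bm\alpha^\perp$, and
\[
\bm{Y}-\tilde{\bm{Y}}=2\sqrt{1-t}\;\bm\alpha\circ\Re\bm{b}.
\]
The density of $\Re\bm{b}$ is largest at the origin, where it equals $p_0=\Gamma(m-1)\pi^{-(m-1)/2}/\Gamma(\frac{m-1}2)$. Hence $v_\epsilon^{-1}\PP(\|\tilde{\bm{Y}}-\bm{Y}\|\le\epsilon\mid t,\bm\alpha)$ is bounded by, and converges to,
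\begin{equation}\label{eq:weight}
\frac{p_0}{(m-1)!\,(2\sqrt{1-t})^{m-1}\prod_i\alpha_i}.
\end{equation}
The Dirichlet integral gives $\E\prod_i\alpha_i^{-1}=(m-1)!\,\pi^{m/2}/\Gamma(m/2)$. By the duplication formula, the mean of \eqref{eq:weight} over $\bm\alpha$ is $\frac12(1-t)^{-(m-1)/2}$.

Weighting by \eqref{eq:weight} makes $\bm\alpha$ uniform on the positive part of the sphere. As $\Re\bm{b}\to\bm0$, the vector $\Im\bm{b}$ tends to a uniform unit vector in $\bm\alpha^\perp$. So the weighted limit law of $\bm{Y}$ is that of $\bm{Y}_t$. Since $\mathcal{E}$ is closed and \eqref{eq:weight} is an integrable majorant, \eqref{eq:moll} is at most the right side of \eqref{eq:pair}.

\subsection{Conditioning on the measurements}

We next show that
\begin{equation}\label{eq:tail}
\PP\big(m\|\bm{Y}_t\|^2\le2+t/2\big)\le Ce^{-cmt^2}.
\end{equation}
Construct $(\bm\alpha,\bm\beta)$ by Gram--Schmidt from independent $\bm{g}_1,\bm{g}_2\sim\mathcal{N}(\bm0,\bm{I}/m)$, and let $\bm{Y}'=\cos^2\theta\,\bm{g}_1^2+\sin^2\theta\,\bm{g}_2^2$. Then $m\|\bm{Y}'\|^2$ is an average of $m$ i.i.d.\ nonnegative variables with mean $3-\sin^22\theta=2+t$ and bounded second moment. So it exceeds $2+3t/4$, except with probability $e^{-cmt^2}$.

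For a small constant $c'$, the Gram matrix of $\bm{g}_1,\bm{g}_2$ is within $c't$ of the identity, except with probability $Ce^{-cmt^2}$. In that case $\sin\theta\le\cos\theta$ gives $\bm{Y}'\le(1+Cc't)\bm{Y}_t$ entrywise. This proves \eqref{eq:tail}.

By Lemma~\ref{lem:typ}, w.v.h.p.\ $\bm{Y}$ lies in $\mathcal{E}=\{m\|\bm{Y}\|^2\le2+C\eta\}$. Take $U=(t_0,1]$ if $r\ge2$, and $U=(t_0,1-e^{-n^2})$ if $r=1$. There are two cases.
\begin{itemize}
\item If $r\ge\sqrt{n\log n}$, then $(1-t)^{(r-3)/2}\le n^{-C_4/8}$ on $U$.
\item Otherwise, $t_0\ge\frac{C_4}{2}\sqrt{\log n/n}$. For large $C_4$, \eqref{eq:tail} gives $\PP(\bm{Y}_t\in\mathcal{E})\le Cn^{-cC_4^2}$ on $U$. Also, $\int_U(1-t)^{(r-3)/2}\dd t\le n^2$.
\end{itemize}
In both cases, a suitable $C_4$ makes the right side of \eqref{eq:pair} smaller than any prescribed power of $1/n$. By \eqref{eq:Z}, $t\notin U$ w.v.h.p. This proves \eqref{eq:t0} for $r\ge2$.

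\subsection{The case $m=2n-1$}

It remains to exclude $t\ge1-e^{-n^2}$ when $m-1=2k$. The map $[\bm{x}]\mapsto\bm{Y}$ is now between spaces of equal dimension. Projective space has volume $\pi^k/k!$, so the Jacobian relative to the two uniform probability measures is
\[
J(\bm{x})=(4\pi)^k\,\frac{(2k)!}{k!}\,\prod_i|z_i|\cdot\frac{|\det[\Re\bm{G},\Im\bm{G}]|}{\det(\bm{G}^\UH\bm{G})}.
\]
The variable $\det(\bm{G}^\UH\bm{G})$ is a product of independent Gamma variables with shapes $k+1,\ldots,2k$. Similarly, $\det[\Re\bm{G},\Im\bm{G}]^2$ is a product of independent Gamma variables with shapes $\frac12,1,\ldots,k$. The $w_i$ are normalized exponentials. The logarithms of all these Gamma and exponential variables have uniformly bounded centered moments of every order. Hence, w.v.h.p.\ and up to factors $e^{o(n)}$,
\[
\det(\bm{G}^\UH\bm{G})=\frac{(2k)!}{k!},\qquad |\det[\Re\bm{G},\Im\bm{G}]|=(k/e)^k,\qquad \prod_i|z_i|=(2ke^\gamma)^{-k},
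\]
where $\gamma$ is Euler's constant. Since $2\pi e^{-1-\gamma}>1.25$, we have $J(\bm{x})\ge1.2^n$ w.v.h.p.

By the area formula, the posterior assigns mass $1/(J(\bm{x})Z(\bm{Y}))$ to $[\bm{x}]$. Together with \eqref{eq:Z}, this shows that $t\ne1$ w.v.h.p.

Suppose that $1-e^{-n^2}\le t<1$. Write $\z$ and $\bm{Ax}'$ as $\cos\theta\,\bm{a}\pm\sin\theta\,\bm{b}$, as before. Their moduli agree, so $\Re(\bar{\bm{a}}\circ\bm{b})=\bm0$. The vector $\Pz\bm{b}\in W'$ has norm $\cos\theta$, and the differential maps it to $2\sin\theta\,(|\bm{b}|^2-|\z|^2)$. Thus one singular value of the differential is at most $4\tan\theta\le4e^{-n^2/2}$, and the others are at most $2$. Then $J(\bm{x})\le e^{O(n\log n)-n^2/2}<1$, which we have excluded. This proves \eqref{eq:t0} for $r=1$.

\subsection{Proof of part (i)}

Let $\varpi$ be the posterior probability of the set $\{\bm{x}:P^2(\hat{\bm{x}},\bm{x})\ge2\sqrt{t_0}\}$. Under the posterior conditioned on this set, the mean of $\bm{xx}^\UH$ has operator norm at least $2\sqrt{t_0}$. Given that both $\bm{x}$ and $\bm{x}'$ lie in the set, the mean of $t$ is the squared Frobenius norm of that matrix, and so is at least $4t_0$. As $t\le1$, the event $t>t_0$ then has conditional probability at least $3t_0$. Therefore
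\[
3t_0(\E\varpi)^2\le3t_0\,\E\varpi^2\le\PP(t>t_0).
\]
Since $t_0\ge1/n$, part (i) follows from \eqref{eq:t0}.

\subsection{Proof of part (ii)}

Fix $\z$. The directions $[\Pz\z']$ with $|\z'|=|\z|$ and $\z'\notin\C\z$ form a smooth image of a manifold of real dimension $m-1$. The subspaces $W'$ containing a given direction have real codimension $2(m-n)$ in the Grassmannian. If $m\ge2n$, then $2(m-n)>m-1$. So $W'$ almost surely contains none of these directions. \hfill$\blacksquare$

\section{Auxiliary Lemmas}

\begin{lemma}[Typical measurements]\label{lem:typ}
W.v.h.p., the following hold.
\begin{itemize}
\item[(a)] $m^{-C}\le w_i\le C\log m$ for all $i$, $|w_i-w_j|\ge m^{-C}$ for $i\ne j$, and $\av{w^6}\le C$.
\item[(b)] The empirical distribution function of the $w_i$ is uniformly within $C\eta$ of that of $\mathsf{w}$.
\item[(c)] For $j=1,2$, we have $\av{w^j/(1+sw)}=\E[\mathsf{w}^j/(1+s\mathsf{w})]+O(\eta)$, uniformly over $0\le s\le s_\star(\Delta)+1$.
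\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $w_i=E_i/\av{E}$ with i.i.d.\ standard exponentials $E_i$. Union bounds control their extremes and their spacings. After truncation at $C\log m$, Bernstein's inequality gives $\av{E}=1+O(\eta)$, $\av{E^6}\le C$, and (c) for the $E_i$ at each fixed $s$. A grid of polynomial size makes (c) uniform. The Dvoretzky--Kiefer--Wolfowitz inequality gives (b) for the $E_i$. Division by $\av{E}$ changes the quantities in (b) and (c) by $O(\eta)$.
\end{IEEEproof}

\begin{lemma}[Gaussian forms]\label{lem:gauss}
Let $\bm{g},\bm{b}\in\C^m$ be deterministic, with $\|\bm{g}\|\le C$, $\av{|b|^2}\le C$ and $\max_i|b_i|\le(\log m)^C$. W.v.h.p.,
\[
\bm{g}^\UH\ze=O(\eta),\qquad \ze^\UH\mathrm{diag}(\bm{b})\ze=\av{b}+O(\eta).
\]
These bounds hold uniformly over any such family that is $m^{O(1)}$-Lipschitz in a parameter ranging over a bounded subset of $\C$.
\end{lemma}

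\begin{IEEEproof}
The first bound is a Gaussian tail bound. The second is Bernstein's inequality for the independent exponentials $m|\zeta_i|^2$. Uniformity follows from a union bound over a grid of polynomial size.
\end{IEEEproof}

\begin{lemma}\label{lem:G}
Let $\z$ be typical, fix $R>0$, and let $\mathcal{R}=\{\sigma\in\C:|\sigma|\le R,\ \Re\sigma\ge-1/(2\max_iw_i)\}$. Define $G=G_\sigma=w/(1+\sigma w)$ and
\[
\hat\psi_1=\frac{\av{wG}}{\av{G}},\qquad \hat\psi_2=\frac{\av{|G|^2}}{|\av{G}|^2},\qquad \chi=\frac{\av{w|G|^2}}{|\av{wG}|^2}.
\]
\begin{itemize}
\item[(a)] On $\mathcal{R}$, we have $|G_i|\le2w_i$, and each of $\Re\av{G}$, $\Re\av{wG}$ and $\chi-1$ is at least $c$. The averages and ratios above are bounded, together with their first two derivatives.
\item[(b)] On $\mathcal{R}\cap\R$, we have $\hat\psi_1'\le-c$, and $\hat\psi_2$ and $\chi$ are nonincreasing.
\item[(c)] Both $\hat\psi_1$ and the function $\psi$ in \eqref{eq:psi} have negative derivatives on $[0,\infty)$.
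\end{itemize}
\end{lemma}

\begin{IEEEproof}
On $\mathcal{R}$, the real part of $1/G_i=\sigma+1/w_i$ is at least $1/(2w_i)$. Hence $|G_i|\le2w_i$ and $\Re G_i\ge|G_i|^2/(2w_i)$. A positive fraction of the $w_i$ lies in each of $[1,2]$ and $[3,4]$, where $|G_i|\ge c$. This bounds the two real parts from below. The derivative bounds follow from $\partial_\sigma G=-G^2$ and $\av{w^6}\le C$.

Next, $G_i-G_j=G_iG_j(w_i-w_j)/(w_iw_j)$, and
\begin{align*}
(\chi-1)|\av{wG}|^2&=\frac1{2m^2}\sum_{i,j}w_iw_j|G_i-G_j|^2,\\
-\hat\psi_1'\av{G}^2&=\frac1{2m^2}\sum_{i,j}G_iG_j(w_i-w_j)(G_i-G_j).
\end{align*}
The terms of the first sum are nonnegative, and so are those of the second when $\sigma$ is real. The pairs with $w_i\in[1,2]$ and $w_j\in[3,4]$ give $\chi-1\ge c$ and $\hat\psi_1'\le-c$. The second identity, and its version with expectations, also give (c).

Finally, for real $\sigma$, the Cauchy--Schwarz inequality gives
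\[
\hat\psi_2'=-2\big(\av{G^3}\av{G}-\av{G^2}^2\big)/\av{G}^3\le0 .
\]
The same calculation with the averages weighted by $w$ gives $\chi'\le0$.
\end{IEEEproof}

\end{document}
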